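# Horizon-Free Sparse Policy Deployment from Bellman Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed policy can often be changed at only $k$ states. Existing advance certificates bound the loss from rounding a given continuous candidate, and they deteriorate as the horizon $H$ grows. We give a polynomial-time algorithm that competes with all binary policies at once. When Bellman envelopes certify that no edit is harmful, it makes at most $k$ edits and trails every $j$-edit policy by at most a fraction $j/k+\eta$ of the total attainable improvement, for any tolerance $\eta>0$. This fraction involves neither dimension, curvature, nor horizon. For general MDPs, an explicit overlap term is added. The proof expresses the return through a random decision list whose law does not depend on the policy. Under the Small-Set Expansion Hypothesis, the resulting budget inflation $(1/\varepsilon)^{1\pm o(1)}$ for normalized error $\varepsilon$ is optimal. If edits are harmless but not certified, the optimal inflation is instead $(H/\varepsilon)^{1\pm o(1)}$.

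## 1 Introduction

An update to a running policy is often limited by the number of states at which behaviour may change. Peng [1] models this with a finite discounted MDP in which each of $d$ rows offers a baseline action and a proposed action. With $|y|$ denoting the number of adopted proposals, the problem is

$$\mathrm{OPT}_k=\max_{y\in\{0,1\}^d,\ |y|\le k}J(y).$$

The method of [1] searches over continuous row mixtures and rounds the result. Bellman envelopes supply a slope bound $\widehat\tau$ and a curvature bound $\widehat\beta$, which control the rounding loss. Two difficulties remain. The continuous search is nonconvex, so an efficiently found candidate need not be close to optimal. Moreover, on the example family of [1], the advance certificate exceeds the true loss by a factor of order $H^2$, where $H=1/(1-\gamma)$.

We use the same envelopes to construct a different relaxation, which is a linear program. Let $W=\max J-\min J$. With high probability, our algorithm returns $y$ with $|y|\le k$ and

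$$J(y)\ \ge\ J(z)-\Big(\frac{|z|}{k}+\eta\Big)W-D(z)\qquad\text{for every }z\in\{0,1\}^d. \tag{1}$$

The term $D$ measures how far the envelopes are from certifying that edits are harmless. It vanishes when $\widehat\tau=0$, and then $W=J(\mathbf 1)-J(0)$.

**Certified and exact slopes.** The interval bound $\widehat\tau$ was introduced as a computable substitute for the exact slope defect $\tau$. We show that the conditions $\widehat\tau=0$ and $\tau=0$ have different computational consequences. Suppose rewards lie in $[0,1]$, and we seek return $\mathrm{OPT}_j-\varepsilon H$ using $Lj$ edits. The required inflation $L$ is as follows.

| Class | Achieved in polynomial time | Hard under Small-Set Expansion |
|---|---|---|
| $\widehat\tau=0$ | $\lceil 2/\varepsilon\rceil$ | $(1/\varepsilon)^{1-o(1)}$ |
| $\tau=0$ | $\lceil H/\varepsilon\rceil$ | $(H/\varepsilon)^{1-o(1)}$ |

### 1.1 Illustrative example

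Take rewards in $[0,1]$, an absorbing goal with reward one, and an absorbing sink with reward zero. A *shortcut* edit moves transition mass to the goal. A *bottleneck* edit moves mass away from the sink. Neither changes the immediate reward. Any MDP whose edits have these two forms satisfies $\widehat\tau=0$, whatever its other transitions. One shortcut along a trajectory may suffice, whereas every bottleneck along it may need repair. The return is therefore neither submodular nor supermodular in general.

A chain of $k+1$ bottlenecks leading to the goal has return zero unless all of them are repaired. Hence the coefficient of $|z|/k$ in (1) cannot be replaced by a constant below one.

Row mixtures can misjudge these instances badly. In the family of [1], each of $n$ equally likely starting states either loops or jumps to the goal. A mixture weight $x_i$ earns a fraction $x_i/(1-\gamma+\gamma x_i)$ of that state's possible gain. With budget $n/H$, mixtures earn at least $W/2$, while binary policies earn at most $W/H$. Our relaxation is exact on this family.

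### 1.2 Related work

The model, the envelopes, and the quantities $\tau,\widehat\tau$ come from [1]. Sparse changes to a baseline have also been studied through constrained MDPs [2]. Minimal critical subsystems in probabilistic verification are computed by integer programming [3]. Cohen, Mansour, and Moshkovitz [4] give a bicriteria algorithm for finding a small set that contains most trajectories of a fixed policy.

Approximation guarantees are known when every edit leads to absorption. Rosenfeld and Globerson [5] use submodularity to add links to one absorbing state. Désir et al. [6] and Udwani [7] obtain a factor $1/2-\varepsilon$ for choosing stopping states with different rewards. In those problems a trajectory is redirected by at most one edit. Our setting permits arbitrarily long chains of complementary edits.

Several tools are borrowed. Replacing a dynamic objective by sampled combinatorial objects follows the influence-maximization literature [8, 9]. Our objects are decision lists [10], generated by a Doob-type reweighting. The rounding step combines thresholding, as used for unbalanced cuts [11], with pipage rounding for coverage [12]. The algorithm of Section 4 draws on dataset aggregation [13] and frequent-item counting [14]. The lower bounds start from a theorem of Raghavendra, Steurer, and Tulsiani [16].

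### 1.3 Contributions

**Representation.** Two Bellman solves determine a random decision list whose acceptance probability reproduces the return up to $D$ (Proposition 3.2).

**Near-optimal deployment.** A linear program over sampled lists can be rounded without loss, which proves (1) (Theorem 3.4). A single ranking of the rows serves every budget (Corollary 3.5).

**Optimal horizon dependence.** A counting algorithm handles $\tau=0$ with one factor of $H$ (Theorem 4.1). Under the Small-Set Expansion Hypothesis, both algorithms have optimal inflation up to subpolynomial factors (Theorem 5.2).

## 2 Preliminaries

We write $[a]_+=\max\{a,0\}$, and $v=v^+-v^-$ for the positive and negative parts of a vector. For an index set $O$, let $x(O)=\sum_{i\in O}x_i$. Vector inequalities are componentwise.

### 2.1 Problem setting and assumptions

The MDP has $S$ states, discount $\gamma\in(0,1)$, and initial distribution $\mu$. All data are rational. For $x\in[0,1]^d$, state $i$ has transition row and reward

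$$P(x)_{i\cdot}=P^0_{i\cdot}+x_id_i^\top,\qquad r(x)_i=r^0_i+x_i\Delta r_i .$$

Both endpoint rows are probability distributions. For a noneditable state we set $d_i=0$, $\Delta r_i=0$, and $x_i=0$. Define

$$R(x)=(I-\gamma P(x))^{-1},\quad V(x)=R(x)r(x),\quad J(x)=\mu^\top V(x),\quad q(x)^\top=\mu^\top R(x).$$

The visitation vector $q(x)$ is nonnegative and sums to $H$.

Let $\underline V$ and $\overline V$ be the fixed points of the min- and max-Bellman operators. They satisfy $\underline V\le V(x)\le\overline V$, and each is attained by a binary policy [17]. Put

$$w=\overline V-\underline V,\qquad J_{\min}=\mu^\top\underline V,\qquad W=\mu^\top w .$$

We assume $W>0$, since otherwise every policy is optimal.

### 2.2 Slope and overlap quantities

The two rows at state $i$ share the mass $c_i=(P^0_{i\cdot})^\top-d_i^-\ge0$. The remaining part of each action's value lies in an interval, with endpoints

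$$\begin{aligned}
l_i^0&=r_i^0+\gamma(d_i^-)^\top\underline V, & h_i^0&=r_i^0+\gamma(d_i^-)^\top\overline V,\\
l_i^1&=r_i^0+\Delta r_i+\gamma(d_i^+)^\top\underline V, & h_i^1&=r_i^0+\Delta r_i+\gamma(d_i^+)^\top\overline V .
\end{aligned}$$

**Definition 2.1 (Overlap and slope defects).** The overlap at state $i$ is $s_i=[h_i^0-l_i^1]_+$. Define

$$D(z)=\sum_i q_i(z)s_i,\qquad \widehat\tau_i=s_i\max_xq_i(x),\qquad \widehat\tau=\max_i\widehat\tau_i,\qquad \tau=\max_i\sup_x[-\partial_iJ(x)]_+ .$$

The number $l_i^1-h_i^0$ is the lower endpoint of the advantage interval in [1]. Thus $\widehat\tau_i$ and $\widehat\tau$ agree with the certificates there, and $\tau\le\widehat\tau$. We also have $D(z)\le\sum_i\widehat\tau_i$.

## 3 Bellman bounds for near-optimal deployment

Lemma 3.1 divides each envelope width into five parts. These become the transition probabilities of a Markov chain that generates a decision list. Proposition 3.2 relates the list to the return, and Theorem 3.4 gives the deployment guarantee.

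### 3.1 Envelope decomposition

Besides the overlap, define the bottom, gap, and top lengths

$$b_i=[\min\{l_i^1,h_i^0\}-l_i^0]_+,\qquad g_i=[l_i^1-h_i^0]_+,\qquad t_i=[h_i^1-\max\{l_i^1,h_i^0\}]_+ .$$

**Lemma 3.1 (Width identity).** With $l_i=\min\{l_i^0,l_i^1\}$,

$$l_i^1-l_i=b_i+g_i,\qquad h_i^0-l_i=b_i+s_i,\qquad h_i^1-l_i^1\le t_i+s_i. \tag{2}$$

There are vectors $0\le f_i^\pm\le d_i^\pm$ with $\gamma(f_i^-)^\top w=b_i$ and $\gamma(f_i^+)^\top w=t_i$. They satisfy

$$w_i=\gamma(c_i+f_i^-+f_i^+)^\top w+g_i+s_i. \tag{3}$$

*Proof.* Suppress the index $i$. Checking the cases $l^1\ge h^0$ and $l^1<h^0$ gives

$$[l^1-l^0]_+=b+g,\qquad [h^1-h^0]_+=g+t .$$

Together with $h^0-l^1=s-g$, these identities prove (2). They also give $\max\{h^0,h^1\}-l=b+s+g+t$.

We have $b\le h^0-l^0=\gamma(d^-)^\top w$ and $t\le h^1-l^1=\gamma(d^+)^\top w$. Suitable scalar multiples of $d^\pm$ therefore serve as $f^\pm$. Finally, the Bellman equations read

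$$\underline V_i=\gamma c_i^\top\underline V+l_i,\qquad \overline V_i=\gamma c_i^\top\overline V+\max\{h_i^0,h_i^1\}. \tag{4}$$

Subtracting them proves (3). ∎

### 3.2 Decision-list representation

A *list* is a finite or infinite sequence of tests of two kinds:

- $\mathsf{Acc}(i)$ accepts if $y_i=1$ and otherwise passes to the next test.
- $\mathsf{Rej}(i)$ rejects if $y_i=0$ and otherwise passes to the next test.

If no test fires, the list rejects. Adding an edit never turns acceptance into rejection.

We generate a random list by a chain on the states with $w_i>0$. It starts at $i$ with probability $\mu_iw_i/W$. From state $i$ it makes one of the following moves.

| Move | Probability |
|---|---|
| go to $j$ | $\gamma c_{ij}w_j/w_i$ |
| append $\mathsf{Acc}(i)$ and go to $j$ | $\gamma f^-_{ij}w_j/w_i$ |
| append $\mathsf{Rej}(i)$ and go to $j$ | $\gamma f^+_{ij}w_j/w_i$ |
| append $\mathsf{Acc}(i)$ and stop | $g_i/w_i$ |
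| stop | $s_i/w_i$ |

The probabilities sum to one by (3), and none depends on a policy. Let $F(y)$ be the probability that the resulting list accepts $y$.

**Proposition 3.2 (Return representation).** Every $y\in\{0,1\}^d$ satisfies

$$J_{\min}+WF(y)\ \le\ J(y)\ \le\ J_{\min}+WF(y)+D(y).$$

*Proof.* Let $\widetilde P$ have row $c_i+f_i^-$ when $y_i=0$ and row $c_i+f_i^+$ when $y_i=1$. Then $0\le\widetilde P\le P(y)$. Put $\tilde r_i=y_i(b_i+g_i)$.

Let $\widetilde U_i$ be $w_i$ times the acceptance probability of the chain started at $i$, and set $\widetilde U_i=0$ if $w_i=0$. Conditioning on the first move gives

$$\widetilde U=\tilde r+\gamma\widetilde P\widetilde U .$$

This also holds where $w_i=0$, because every term of (3) then vanishes. By construction, $\mu^\top\widetilde U=WF(y)$.

Now put $U=V(y)-\underline V$, so that $0\le U\le w$. Subtract the first equation of (4) from the Bellman equation for $V(y)$. Using (2), we obtain $U=\tilde r+\gamma\widetilde PU+e$, where

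$$e_i=\begin{cases}\gamma(d_i^--f_i^-)^\top U+l_i^0-l_i,&y_i=0,\\ \gamma(d_i^+-f_i^+)^\top U,&y_i=1.\end{cases}$$

Both expressions are nonnegative. Replacing $U$ by $w$ bounds the first by $h_i^0-l_i-b_i=s_i$ and the second by $h_i^1-l_i^1-t_i\le s_i$. Comparing Neumann series yields

$$0\le U-\widetilde U=(I-\gamma\widetilde P)^{-1}e\le R(y)s .$$

Multiplying by $\mu^\top$ proves the claim. ∎

### 3.3 Certified deployment

A repeated test can never fire, so we keep only the first occurrence of each test. A reduced list has length at most $2d$.

For a reduced list $\Lambda$ and $x\in[0,1]^d$, let $\varphi_\Lambda(x)$ be the minimum of the following numbers:

- the constant $1$;
- $x(O)$, where $O$ indexes all $\mathsf{Acc}$ tests in $\Lambda$;
- $x_i+x(O_i)$ for each test $\mathsf{Rej}(i)$ in $\Lambda$, where $O_i$ indexes the $\mathsf{Acc}$ tests preceding it.

The function $\varphi_\Lambda$ is concave and piecewise linear. At a binary point it is the acceptance indicator. Indeed, acceptance means that some $\mathsf{Acc}$ test is satisfied and that every violated $\mathsf{Rej}$ test comes after a satisfied one.

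**Lemma 3.3 (Lossless rounding).** Let $\varphi$ be the average of $\varphi_\Lambda$ over a finite collection of reduced lists. Given a rational $x\in[0,1]^d$ and an integer $k\ge1$, one can find in polynomial time a binary $y$ with

$$|y|\le k,\qquad \varphi(y)\ge\varphi(x)-\frac{\mathbf 1^\top x}{k}.$$

The proof, in Appendix A, scales $x$ up and treats the two kinds of tests separately. Saturated coordinates pass the important $\mathsf{Rej}$ tests. Satisfying an $\mathsf{Acc}$ test is then a coverage problem, which is convex along exchanges. This is why no curvature charge appears.

**Theorem 3.4 (Horizon-free deployment).** Given the MDP, an integer $k\ge1$, and $\eta,\rho\in(0,1)$, Algorithm 1 returns a binary $y$ with $|y|\le k$. With probability at least $1-\rho$, inequality (1) holds for all $z$ simultaneously. The expected running time is polynomial in the input bit length, $1/\eta$, and $\log(1/\rho)$.

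In particular, if $\widehat\tau=0$, then with the same probability, for every $j$,

$$J(y)\ \ge\ \mathrm{OPT}_j-\Big(\frac jk+\eta\Big)\big(J(\mathbf 1)-J(0)\big).$$

*Proof.* Algorithm 1, stated in Appendix A, draws $N=\lceil2\eta^{-2}\ln(2^{d+1}/\rho)\rceil$ independent lists and forms their average $\varphi$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$,

$$|\varphi(z)-F(z)|\le\eta/2\qquad\text{for all }z\in\{0,1\}^d. \tag{5}$$

The algorithm solves the linear program

$$\Psi=\max_{x\in[0,1]^d}\Big\{\varphi(x)-\frac{\mathbf 1^\top x}{k}\Big\}$$

and rounds a maximizer by Lemma 3.3. Thus $\varphi(y)\ge\Psi\ge\varphi(z)-|z|/k$ for every binary $z$. By (5),

$$F(y)\ge F(z)-|z|/k-\eta. \tag{6}$$

Apply the lower bound of Proposition 3.2 to $y$ and the upper bound to $z$ to obtain (1). Section 3.4 establishes the running time. ∎

On the event (5), the program also gives a certificate before rounding, namely $J(y)\ge J_{\min}+W(\Psi-\eta/2)$.

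**Corollary 3.5 (One ranking for all budgets).** In expected polynomial time one can order the editable rows so that the following holds with probability at least $1-\rho$. For every $k\le d$, editing the first $k$ rows satisfies (1) with $4|z|/k$ in place of $|z|/k$.

*Proof.* Run the algorithm on one sample with each budget $1,2,4,\ldots$ up to $d$. Concatenate the outputs, omit repetitions, and append the unused rows. Let $a$ be the largest integer with $2^{a+1}-1\le k$. The first $k$ rows contain the output for budget $2^a>k/4$. Since $F$ is nondecreasing, (6) and Proposition 3.2 give the claim. ∎

### 3.4 Computation

The two envelopes are computed by linear programming. The generating chain may run for a very long time, so we sample reduced lists directly.

Suppose the current state and the tests seen so far are given. Call a move *new* if it stops the chain or appends an unseen test. The law of the next new move, including the event that none occurs, is given by absorption probabilities in a finite rational Markov chain. A reachability computation and a linear solve determine it exactly. A rational distribution can then be sampled in expected polynomial time.

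If no new move occurs, the list is complete. There are only $2d$ possible tests, so at most $2d+1$ rounds are needed. The discount therefore affects the running-time bound only through its bit length.

## 4 Exact slopes and long-horizon dependence

Intervals can overlap even when no edit is ever harmful. The term $D$ may then make (1) uninformative. A different algorithm covers this case at the cost of one factor of $H$.

**Theorem 4.1 (Deployment from exact slopes).** For every integer $k\ge1$, at most $d(d+1)$ policy evaluations suffice to find a binary $y$ with $|y|\le k$ and

$$J(y)\ \ge\ J(z)-\frac{|z|}{k}\,H\|w\|_\infty-k\tau\qquad\text{for every }z\in\{0,1\}^d .$$

*Proof.* If $k\ge d$, take $y=\mathbf 1$. Otherwise keep a counter $C_i$ for each editable row, initially zero. In round $n=1,\ldots,N$, where $N=k(k+1)$, let $y^n$ edit $k$ rows with the largest counters. Then add $q_i(y^n)$ to $C_i$ for each row with $y_i^n=0$. Return the best of these policies.

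The counters sum to at most $NH$. Consider the last round in which $C_i$ increases. At its start, $k$ other counters are at least $C_i$, so $C_i\le NH/(k+1)$. The increase is at most $H$. The final counters therefore satisfy

$$\frac{C_i}{N}\le\frac H{k+1}+\frac HN=\frac Hk .$$

Fix $z$, and let $z\vee y^n$ be the coordinatewise maximum. The policies $y^n$ and $z\vee y^n$ agree until the first visit to a row with $z_i=1$ and $y_i^n=0$. The discounted probability that this visit occurs at $i$ is at most $q_i(y^n)$. Their values at $i$ differ by at most $w_i$. Hence

$$J(z)-k\tau\ \le\ J(z\vee y^n)\ \le\ J(y^n)+\|w\|_\infty\sum_iz_i(1-y_i^n)q_i(y^n).$$

Averaging over $n$ turns the last sum into $\sum_iz_iC_i/N\le|z|H/k$. ∎

## 5 Complexity of smaller budgets

Theorems 3.4 and 4.1 approach $\mathrm{OPT}_j$ when the budget is a large multiple of $j$. We now show that neither multiple can be substantially reduced. Rewards lie in $[0,1]$ throughout this section.

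**Definition 5.1 (Inflation).** An algorithm has *inflation $L$ at accuracy $\varepsilon$* on a class of MDPs if the following holds. Given a member of the class and an integer $j\ge1$, with probability at least $2/3$ it returns $y$ with $|y|\le Lj$ and $J(y)\ge\mathrm{OPT}_j-\varepsilon H$.

The Small-Set Expansion Hypothesis (SSEH) [15] asserts that for every $\zeta>0$ there is $\sigma>0$ such that two cases are NP-hard to distinguish. In the first, a given regular graph has a set of volume $\sigma$ with edge expansion at most $\zeta$. In the second, every set of volume $\sigma$ has expansion at least $1-\zeta$.

**Theorem 5.2 (Optimal inflation).** Put $X=1/\varepsilon$ for the class $\widehat\tau=0$, and $X=H/\varepsilon$ for the class $\tau=0$.

1. On each class, inflation $\lceil2X\rceil$ is achievable in randomized polynomial time. On the second, $\lceil X\rceil$ suffices.
2. Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\delta\in(0,1)$ there is $X_0$ with the following property. Fix rationals $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/4]$ with $X\ge X_0$. Then no randomized polynomial-time algorithm has inflation $X^{1-\delta}$ on the members of the class with discount $\gamma$.

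Part 1 follows from $W\le\|w\|_\infty\le H$, using Theorem 3.4 with $\eta=\varepsilon/2$ and Theorem 4.1.

**The construction.** Both lower bounds use a layered network of bottlenecks built from a random walk. It is hard to distinguish networks in which a few edits pass an $\Omega(1/M)$ fraction of walks from those in which nearly $M$ times as many edits pass only $M^{-2}$.

If a failed walk enters a sink, then $\widehat\tau=0$ and the normalized return is of order $1/M$. If it restarts, then $\tau=0$ and it receives about $H$ attempts. The normalized return is then of order $H/M$ for $M\ge H$. This difference accounts for the two values of $X$. Appendix B gives the proof.

## 6 Conclusion

Bellman envelopes contain enough information to solve sparse deployment approximately. When they certify harmless edits, the return is exactly an average of monotone decision lists, up to an affine change of scale. A linear program then gives a guarantee against the sparse optimum that is free of dimension, curvature, and horizon. Under SSEH, harmlessness alone does not permit such a guarantee.

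**Scope and extensions.** The analysis assumes a known model with two actions per row, and it compares against binary policies. When edits are substantially harmful, both $D$ and $k\tau$ may be large. The lower bounds are conditional. It remains open to derive them from $\mathrm P\ne\mathrm{NP}$ and to determine the subpolynomial factors.

## A Proofs for Section 3

> **Algorithm 1. Deployment used in Theorem 3.4**
>
> 1. Compute $\underline V$, $\overline V$, and the chain of Section 3.2.
> 2. Sample $N$ reduced lists as in Section 3.4, and form $\varphi$.
> 3. Maximize $\varphi(x)-\mathbf 1^\top x/k$ over $[0,1]^d$.
> 4. Round a maximizer by Lemma 3.3 and return the result.

*Proof of Lemma 3.3.* Put $\theta=\mathbf 1^\top x/k$. If $\theta=0$ or $\theta\ge1$, then $y=0$ suffices. Otherwise define

$$\tilde x_i=\min\{1,x_i/\theta\},\qquad\text{so that}\qquad\mathbf 1^\top\tilde x\le k .$$

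Call $i$ *saturated* if $\tilde x_i=1$.

**Reduction to coverage.** In a list $\Lambda$, find the first test $\mathsf{Rej}(i)$ with $i$ unsaturated. Let $O_\Lambda$ index the $\mathsf{Acc}$ tests before it. If there is no such test, let $O_\Lambda$ index all $\mathsf{Acc}$ tests. An unsaturated coordinate has $x_i<\theta$, so in either case

$$x(O_\Lambda)\ge\varphi_\Lambda(x)-\theta .$$

The list accepts any binary $y$ that equals one on all saturated coordinates and on some element of $O_\Lambda$. Define

$$\operatorname{Cov}(u)=\operatorname*{avg}_\Lambda\Big[1-\prod_{i\in O_\Lambda}(1-u_i)\Big].$$

Then $\varphi(y)\ge\operatorname{Cov}(y)$ for every binary $y$ that keeps the saturated coordinates.

**Value after scaling.** Put $v=[\varphi_\Lambda(x)-\theta]_+\in[0,1-\theta]$. Since $1-\tilde x_i\le e^{-x_i/\theta}$,

$$1-\prod_{i\in O_\Lambda}(1-\tilde x_i)\ \ge\ 1-e^{-v/\theta}\ \ge\ v .$$

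The last inequality holds at $v=0$. It holds at $v=1-\theta$ because $1-1/\theta\le\ln\theta$, and in between by concavity. Averaging gives $\operatorname{Cov}(\tilde x)\ge\varphi(x)-\theta$.

**Exchanges.** The function $\operatorname{Cov}$ is nondecreasing and multi-affine, with nonpositive mixed derivatives. It is therefore convex along any line that transfers mass between two coordinates.

Start from $\tilde x$. While two coordinates are fractional, move to the better endpoint of their exchange segment. This preserves total mass, does not decrease $\operatorname{Cov}$, and makes at least one more coordinate integral. If one fractional coordinate remains, raise it to one.

The output keeps every saturated coordinate and has $|y|\le\lceil\mathbf 1^\top\tilde x\rceil\le k$. Hence

$$\varphi(y)\ge\operatorname{Cov}(y)\ge\operatorname{Cov}(\tilde x)\ge\varphi(x)-\theta. \qquad ∎$$

## B Proof of Theorem 5.2

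It remains to prove part 2. We build a hard network of gates and then attach the two failure rules.

### B.1 Expansion hardness

View a weighted undirected graph as a reversible random walk with stationary law $\nu$. Let $G(A,A)$ be the probability that both ends of a stationary step lie in $A$.

**Theorem B.1 ([16, Theorem 3.5]).** Assume SSEH. There is a constant $c\in(0,1]$ such that, for every integer $M\ge2$ and every $\xi>0$, the following cases are NP-hard to distinguish.

- **Yes:** some set $A$ has $\nu(A)=1/M$ and $G(A,A)\ge\nu(A)/2$.
- **No:** every set $A$ has $G(A,A)\le\nu(A)^{1+c}+\xi$.

To obtain this form, fix the expansion parameter in [16] at a sufficiently small constant. The no case there reads $G(A,A)\le\Gamma_\varrho(\nu(A))+\xi$, where $\Gamma_\varrho$ is the Gaussian noise stability of a half-line and $\varrho\in(0,1)$ is fixed. Gaussian hypercontractivity [18] gives $\Gamma_\varrho(v)\le v^{2/(1+\varrho)}$.

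### B.2 Gate network

Given a graph on $n$ vertices, replace vertex $v$ by $\lceil Mn\nu_v\rceil$ copies. Lift the walk by choosing an independent uniform copy at every step. The lifted walk is reversible, and each copy has stationary mass at most $1/(Mn)$.

Take layers $0,\ldots,T$, each with one gate per copy. A binary vector $y$ specifies which gates are open. Let $p(y)$ be the probability that a stationary lifted walk $Z_0,\ldots,Z_T$ finds gate $Z_t$ open in layer $t$ for every $t$. Put $j=2(T+1)n$.

**Lemma B.2 (Passing gap).** Assume SSEH. For every $\delta\in(0,1)$ there is $T$ such that, for every sufficiently large fixed integer $M$, the following cases are NP-hard to distinguish.

- **Yes:** some $y$ with $|y|\le j$ has $p(y)\ge2^{-T}/M$.
- **No:** every $y$ with $|y|\le M^{1-\delta}j$ has $p(y)\le M^{-2}$.

*Proof.* Choose an even $T\ge36/(c\delta)$, and apply Theorem B.1 with $\xi=M^{-4}$.

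**Yes case.** Open every copy of $A$ in every layer. This uses at most $Mn\nu(A)+n=2n$ gates per layer. Let $G_A$ be the walk operator restricted to $A$, which is self-adjoint on $L^2(\nu)$. Since $T$ is even, Jensen's inequality for its spectral measure gives

$$p(y)=\langle 1_A,G_A^T1_A\rangle\ge\nu(A)\Big(\frac{G(A,A)}{\nu(A)}\Big)^T\ge\frac{2^{-T}}M .$$

**No case: peeling.** Let $Y$ be the set of copies that are open in at least one layer. Its mass is at most $2(T+1)M^{-\delta}$, which is at most $a:=M^{-\delta/2}$ for large $M$. Put $\theta=4a^{c/3}$.

Repeatedly delete from $Y$ a copy whose probability of stepping into the current set is at most $\theta$. Let $B$ be the set remaining when no deletion is possible, and let $m\le a$ be its mass. Then $\Pr(Z_0,Z_1\in B)\ge\theta m$.

**The remaining set is tiny.** Let $f(v)$ be the fraction of the copies of $v$ that lie in $B$. The set $A=\{v:f(v)>\theta/4\}$ has $\nu(A)\le4m/\theta$. For a stationary step $(v_0,v_1)$ of the original walk,

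$$\theta m\ \le\ \mathbb E[f(v_0)f(v_1)]\ \le\ G(A,A)+\frac{\theta m}2\ \le\ \Big(\frac{4m}\theta\Big)^{1+c}+\xi+\frac{\theta m}2 .$$

Because $m\le a\le1$ and $c\le1$,

$$\Big(\frac{4m}\theta\Big)^{1+c}\le m\,a^{c}a^{-2c/3}=\frac{\theta m}4 .$$

Therefore $m\le4\xi/\theta\le M^{-3}$. The walk visits $B$ with probability at most $(T+1)M^{-3}$.

**Walks among deleted copies.** Call a step within $Y\setminus B$ *forward* if its destination was deleted no earlier than its origin. Given the past, a step is forward with probability at most $\theta$. At least $T/2$ forward steps thus occur with probability at most $2^T\theta^{T/2}$.

If a walk stays in $Y\setminus B$, then either it or its reversal has at least $T/2$ forward steps. By reversibility,

$$p(y)\le(T+1)M^{-3}+2^{T+1}\theta^{T/2}.$$

Finally, $\theta^{T/2}=2^TM^{-c\delta T/12}\le2^TM^{-3}$. Hence $p(y)\le M^{-2}$ for large $M$. ∎

### B.3 MDP constructions

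Apply Lemma B.2 with $\delta/2$ in place of $\delta$, and set

$$M=\Big\lfloor\frac{X}{(T+1)2^{2T+3}}\Big\rfloor,\qquad \lambda=\gamma^{T+1}\ge2^{-T-1}.$$

Choose $X_0$, depending only on $\delta$, so that the lemma applies, $M^2>X$, and $X^{1-\delta}\le M^{1-\delta/2}$ whenever $X\ge X_0$. In the yes case, some $y$ with $|y|\le j$ satisfies

$$\lambda p(y)\ge\frac{4(T+1)}X. \tag{7}$$

The gates are the editable states. The initial distribution is the lifted stationary law on layer $0$. An open gate moves to the next layer according to the lifted walk. An open gate in layer $T$ moves to an absorbing goal. The reward is one at the goal and zero elsewhere.

**Failure ends the process.** Let each closed gate move to an absorbing sink. At every gate $h_i^0=0\le l_i^1$, so $\widehat\tau=0$. Moreover $J(y)/H=\lambda p(y)$.

Take $X=1/\varepsilon$. In the yes case, (7) gives $\mathrm{OPT}_j\ge2\varepsilon H$. In the no case, every $y$ with $|y|\le X^{1-\delta}j$ has $J(y)\le HM^{-2}<\varepsilon H$.

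**Failure restarts the process.** Now let each closed gate lead along a noneditable delay path back to the initial distribution. Choose the delays so that every attempt lasts exactly $T+1$ steps. Then $J=\lambda[pH+(1-p)J]$, which gives

$$\frac JH=\frac{\lambda p}{1-\lambda+\lambda p}. \tag{8}$$

An attempt visits each gate at most once. Thus (8) also holds for row mixtures, with $p$ replaced by its multi-affine extension. That extension is nondecreasing, so $\tau=0$.

Take $X=H/\varepsilon$, and note that $1/H\le1-\lambda\le(T+1)/H$. In the yes case, (7) gives $\lambda p/(1-\lambda)\ge4\varepsilon$. Therefore

$$\frac{\mathrm{OPT}_j}H\ge\frac{4\varepsilon}{1+4\varepsilon}\ge2\varepsilon .$$

In the no case, every $y$ with $|y|\le X^{1-\delta}j$ has $J(y)/H\le HM^{-2}<\varepsilon$.

### B.4 Completing the reduction

For fixed $\gamma$, $\varepsilon$, and $\delta$, both MDPs have polynomial encoding size. In the yes case, an algorithm with inflation $X^{1-\delta}$ finds, with probability at least $2/3$, a policy with at most $X^{1-\delta}j$ edits and return at least $\varepsilon H$. In the no case no such policy exists.

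Exact policy evaluation of the output therefore distinguishes the cases of Lemma B.2 in randomized polynomial time. Under SSEH this implies $\mathrm{NP}\subseteq\mathrm{BPP}$, which proves part 2. ∎
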